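\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rs}{R_{\mathrm{share}}}
\newcommand{\Rp}{R_{\mathrm{PIR}}}

\begin{document}

\title{Asymptotically Optimal Sharing and Retrieval Rates for Federated One-Shot Learning with Objective-Hiding}
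\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated one-shot learning with objective-hiding, each of $T$ objectives is trained by $\rho$ out of $n$ clients. The clients secret-share their results, and a federator retrieves the aggregate for one objective. No $z_s$ clients may learn anything about the others' results, and no $z_q$ clients anything about the chosen objective. Egger, Urbanke and Bitar solved this problem with a sharing cost of at least $2T\rho$ symbols per retrieved symbol and a retrieval rate below $\rho/(2n)$.

We give a two-round sharing scheme that works for every task assignment. For $\rho\to\infty$ and $z_s+z_q=o(n)$, it has sharing cost $(1+o(1))T\rho$ and retrieval rate $1-o(1)$ at the same time. We also prove converse bounds for arbitrary interactive sharing stages without dealer-supplied keys.

For $z_s,z_q\ge1$, $z_s+z_q<n$, $\rho>z_s$ and $T\to\infty$, we obtain three exact values: the largest retrieval rate, the smallest sharing cost per objective at a non-vanishing retrieval rate, and the smallest sharing cost per objective at the largest retrieval rate. The two sharing costs are optimized over the task assignment. They are attained by a code, built from exterior powers, that treats all objectives jointly.
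\end{abstract}

\section{Introduction}

A federator that trains a model on its clients' data may wish to keep the purpose of the training secret, just as the clients wish to keep their data secret. Egger, Urbanke and Bitar~\cite{EUB} showed how to meet both demands information-theoretically. Each of $T$ candidate objectives is assigned to $\rho$ of the $n$ clients, who train local models and label a public dataset. In a sharing stage, the clients exchange secret shares of the labels. In a query stage, the federator uses private information retrieval (PIR) to obtain the summed labels for one objective. With data privacy against $z_s$ clients and objective-hiding against $z_q$ clients, the main result of~\cite{EUB} (Proposition~1 and Theorem~1 there) is the rate pair
\begin{equation}\label{eq:old}
\Rs=\frac{\rho-z_s-z_q+1}{2T\rho(\rho-1)},\qquad \Rp=\frac{\rho-z_s-z_q+1}{2n}.
\end{equation}
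No converse is given there.

The two stages compete. Packing many labels into one secret sharing makes sharing cheap, but it uses up dimensions that the retrieval needs. The factors $1/2$ in \eqref{eq:old} come from dividing the dimensions evenly. This leads to our question: \textit{How much communication do data privacy and objective-hiding require when the clients may use any protocol?}

Write $h=n-z_s$ and $k=n-z_s-z_q$, and define
\begin{equation}\label{eq:sigma}
\sigma(K)=\frac{n-1}{h}\left(\frac{\rho h-n}{h-1}+\frac nK\right),\qquad
\tau(K)=\frac{n-1}{h}\left(\rho+\frac nK\right).
\end{equation}
Throughout, we assume $z_s,z_q,k\ge1$ and $z_s<\rho\le n$. This includes the range $\rho>z_s+z_q$ required in~\cite{EUB}. We prove the following.

\begin{itemize}
\item For every assignment, every $T$ and every $K\in\{1,\dots,k\}$, the rates $\Rs=1/(T\tau(K))$ and $\Rp=(k-K+1)/n$ are achievable with two rounds of sharing. For large $\rho$ and few colluders, this removes both factors $1/2$ in \eqref{eq:old} at once. It also removes the factor $\rho/n$ from the PIR rate.
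\item If every $\rho$-subset of the clients is assigned equally many objectives, $\tau(K)$ can be replaced by $\sigma(K)$, which is smaller when $\rho<n$.
\item We prove a converse for all assignments and all protocols, linear or not, with any number of sharing rounds. Let $T\to\infty$ and optimize the assignment. Then the best PIR rate is $k/n$. The best value of $T\Rs$ is $1/\sigma(1)$ at that PIR rate, and $1/\sigma(k)$ if the PIR rate only has to stay bounded away from zero.
\item At an extra cost independent of $T$, our schemes need no common randomness and stay private when the federator colludes with $z_s$ clients. Under this stronger requirement, the minimum total communication over assignments and protocols is $T\sigma(k)+O(1)$ symbols per retrieved symbol.
\end{itemize}

\begin{remark}[Scope]
As in~\cite{EUB}, all parties follow the protocol, the label vectors are long, and the queries are not charged. For $\rho<n$, the code that attains $\sigma$ needs $T\ge\binom n\rho$. The code that attains $\tau$ has no such restriction, and $\tau$ exceeds $\sigma$ by a factor of at most $1+(n-\rho)/(\rho h)$. We do not determine the full trade-off curve between the two rates.
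\end{remark}

\section{Related Work}

\paragraph{PIR from Secret-Shared Storage}
For $n$ servers, $z_s$-secure storage and $z_q$-private queries, the asymptotic capacity is $k/n$~\cite{JSJ}. Graph-based storage is treated in~\cite{JJgraph}, and star-product PIR for coded storage in~\cite{FGHK}. These two are the baselines of~\cite{EUB}. A stronger baseline is due to Jia and Jafar~\cite{JJmds}, who achieve the rate $(k-K+1)/n$ when each sharing holds $K$ secrets. Our query stage attains their rate by Lagrange encoding, in the manner of~\cite{ZYTL}, and is not new. All these works take the storage as given. Our concern is the cost of creating it from distributed inputs.

\paragraph{Secure Aggregation without a Dealer}
The closest converses concern a single sum of $n$ inputs. Yi, Zhu, Wan and Tang~\cite{YZWT} show that one-round key distribution among the users costs $n(n-1)/h$ symbols per symbol of the sum. Sun~\cite{Sun} obtains the same value for arbitrary interactive secure summation, and also settles the case in which every party learns the sum. As these works do, we average over the sets of honest clients. As in~\cite{Sun}, we use that the transcript determines the inputs, together with a Shearer-type count. In our problem there are many sums on overlapping sets of clients. They must stay secret from the clients and end up stored redundantly enough for PIR, and the converse has to price this redundancy. Hiding the server's linear combination in secure aggregation is studied, in a different model, in~\cite{SZWC}.

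\paragraph{Multi-Party Computation}
We use packed secret sharing~\cite{MS,FY}, which is common in secure aggregation~\cite{Swift}, the resharing of shares~\cite{BGW}, and the batch generation of masks~\cite{DN}. The argument that a single PIR server must disclose its whole database~\cite{CGKS} was used for communication lower bounds in~\cite{DLN}.

\paragraph{Secret Key Agreement and Storage Codes}
Our converse tracks the fractional-partition measure of dependence introduced for secret key agreement by Csisz\'ar and Narayan~\cite{CN}; see also~\cite{GK}. Exterior powers have been used to construct regenerating codes~\cite{DLW}. We are not aware of an earlier use of the subspaces in \cref{lem:exterior}.

\section{Preliminaries and System Model}

\textbf{Notation.} We write $[a]=\{1,\dots,a\}$ and $X_B=(X_i)_{i\in B}$. All random variables have finite range, and logarithms are to base $q$.

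\textbf{Task Assignment.} Objective $t\in[T]$ is assigned to a set $e_t\subseteq[n]$ of size $\rho$. Repeated sets are allowed. The assignment is \emph{complete} if all $\rho$-subsets occur equally often, which is automatic for $\rho=n$. Client $i\in e_t$ holds the labels $Y_i^{(t)}\in\F_q^L$. Let $Y_i$ collect all labels of client $i$, and put
\[
Y=Y_{[n]},\qquad W_t=\sum_{i\in e_t}Y_i^{(t)},\qquad W=(W_1,\dots,W_T).
\]

\textbf{Protocols.} Client $i$ has private randomness $\Omega_i$. As in~\cite{EUB}, there may be common randomness $\Gamma$, known to all clients but not to the federator. The variables $Y,\Gamma,\Omega_1,\dots,\Omega_n$ are independent.

The sharing stage is a finite sequence of messages over private links between clients, with senders and receivers fixed in advance. The \emph{view} of a client consists of its labels, its randomness, $\Gamma$ and the messages it has received. Every message is a function of the sender's current view. Let $M_i$ be all messages received by client $i$, and let $V_i=(Y_i,\Omega_i,\Gamma,M_i)$ be its final view.

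To retrieve $W_j$, the federator draws queries $Q^{[j]}=(Q_i^{[j]})_{i\in[n]}$ independently of the views. Client $i$ returns $A_i^{[j]}$, a fixed function of $(V_i,Q_i^{[j]})$. The protocol is \emph{correct} if $\Hh(W_j\mid A^{[j]},Q^{[j]})=0$ for all $j$.

\textbf{Privacy Guarantees.} We use the three notions of~\cite{EUB}, and a strengthening of the third.

\begin{definition}[Data Privacy from Clients]\label{def:data}
$\I(Y;V_Z\mid Y_Z)=0$ for every $Z\subseteq[n]$ with $|Z|\le z_s$.
\end{definition}

The colluders' own randomness is included in $V_Z$. This changes nothing for the one-round schemes of~\cite{EUB}. With interaction it is necessary, since a colluder could otherwise send out a pad and receive labels masked by it.

\begin{definition}[Objective-Hiding]\label{def:obj}
For every $C\subseteq[n]$ with $|C|\le z_q$, the distribution of $Q_C^{[j]}$ does not depend on $j$.
\end{definition}

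\begin{definition}[Data Privacy from Federator]\label{def:fed}
$\I(Y;A^{[j]},Q^{[j]}\mid W_j)=0$ for all $j$. The protocol is \emph{jointly private} if, more strongly, $\I(Y;V_Z,A^{[j]},Q^{[j]}\mid Y_Z,W_j)=0$ for all $j$ and all $|Z|\le z_s$.
\end{definition}

\textbf{Rates.} Following~\cite{EUB}, we evaluate the sharing cost $S$, the download cost $D$ and the rates on independent uniform labels:
\[
S=\frac1{\Rs}=\frac1L\sum_{i=1}^n\Hh(M_i),\qquad D=\frac1{\Rp}=\frac1L\sum_{i=1}^n\Hh\big(A_i^{[j]}\big).
\]
By \cref{def:obj}, $D$ does not depend on $j$. Our schemes are correct and private for every distribution of the labels, and their cost bounds count transmitted symbols. The converse uses correctness and privacy only for uniform labels.

We take $L$ to be a multiple of a block length that does not depend on $T$. Grouping symbols into elements of an extension field preserves sums, so the constructions may assume that $q$ is as large as needed.

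\section{Problem Illustration with Five Clients}

Two examples with $n=5$ and $z_s=1$ show the two ideas behind the scheme.

\begin{example}[Aggregate First, Then Encode]
Let $\rho=5$ and $z_q=1$, as in the running example of~\cite{EUB}. There, each client shares its labels two at a time, which gives $S=10T$ and $D=5/2$. The redundancy needed for PIR is thus paid for five times, once per summand.

Instead, let each client first share its labels four at a time. This costs $5T$. After adding the shares it has received, each client holds $L/4$ symbols per objective, and $W$ is a linear function of these symbols. The clients now share these short vectors $K$ at a time, at a cost of $5T/K$, and apply the linear function to the new shares. For $K=2$ we get $S=7.5T$ at the same download cost $D=5/2$. For $K=1$ we get $D=5/3$ at the same sharing cost $S=10T$.
\end{example}

\begin{example}[Coding across Objectives]
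Let $\rho=2$ and $L=2$, with one objective for each of the $T=10$ pairs of clients. Each member of a pair collects one of the two coordinates of the pair's objective. Client $i$ draws a single mask $x_i$. To each other client it sends the label symbol which that client collects, plus $x_i$. One client sees $x_i$ only once, so the same mask protects four different objectives.

Each client adds its own label symbols to those it has received. It then holds four masked sums and its own mask, and $W$ is a linear function of these $25$ symbols. Sharing them $K$ at a time, over several repetitions, gives $S/T=1+5/K=\sigma(K)$. The method of the first example gives $\tau(K)=2+5/K$.
\end{example}

\section{General Scheme}\label{sec:scheme}

Fix $K\in[k]$ and put $\ell=k-K+1$. Let $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_k$ be distinct elements of $\F_q$.

\paragraph{Task Assignment Stage}
The clients compute their labels and cut them into segments of $d$ symbols. Consider one segment of every objective, and put
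\[
\cV=\bigoplus_{t\in[T]}\F_q^d,\qquad \cX_i=\bigoplus_{t:\,i\in e_t}\F_q^d\subseteq\cV .
\]
The segments of client $i$ form a vector $y_i\in\cX_i$, and those of $W$ form $w=\sum_iy_i$. We call subspaces $\cU_1,\dots,\cU_n\subseteq\cV$ a \emph{splitting} if
\begin{equation}\label{eq:split}
\cX_i=\sum_{r\in\cH}(\cU_r\cap\cX_i)\qquad\text{for all }\cH\subseteq[n]\text{ with }|\cH|=h\text{ and all }i\in\cH .
\end{equation}
The scheme works with any splitting. Two are constructed below.

\paragraph{Sharing Stage}
In the first round, client $i$ draws $(m_{i,r})_{r\in[n]}$ uniformly among the tuples with
\[
m_{i,r}\in\cU_r\cap\cX_i,\qquad \sum_{r=1}^n m_{i,r}=y_i,
\]
and sends $m_{i,r}$ to each client $r\ne i$. Client $r$ computes $o_r=\sum_im_{i,r}\in\cU_r$. Thus $\sum_ro_r=w$. A \emph{block} consists of $\ell K$ segments, indexed by $(a,b)\in[\ell]\times[K]$. The first round is run independently for each of them, giving $o_{r,a,b}$ and $w_{a,b}$.

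In the second round, for each $a\in[\ell]$, client $r$ draws a uniform polynomial $f_{r,a}$ of degree less than $K+z_s$ with coefficients in $\cU_r$, subject to
\[
f_{r,a}(\beta_{a+b-1})=o_{r,a,b},\qquad b\in[K].
\]
It sends $f_{r,a}(\alpha_i)\in\cU_r$ to each client $i\neq r$. Client $i$ stores $F_a(\alpha_i)$, where $F_a=\sum_rf_{r,a}$. Writing a superscript $(t)$ for the component of objective $t$, we have $F_a^{(t)}(\beta_{a+b-1})=w_{a,b}^{(t)}$. Counting the symbols sent in the two rounds gives
\begin{equation}\label{eq:cost}
S\le\frac1d\bigg(\sum_{i\ne r}\dim(\cU_r\cap\cX_i)+\frac{n-1}{K}\sum_{r}\dim\cU_r\bigg).
\end{equation}

\paragraph{Query Stage}
For all $t,a,b$, the federator independently draws a uniform scalar polynomial $g_{a,b}^{(t)}$ of degree less than $\ell+z_q$, subject to
\[
g^{(t)}_{a,b}(\beta_{a'+b-1})=\begin{cases}1&\text{if }t=j\text{ and }a'=a,\\0&\text{otherwise,}\end{cases}\qquad a'\in[\ell].
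\]
Client $i$ receives all values $g^{(t)}_{a,b}(\alpha_i)$. The same queries serve all blocks, so their size does not grow with $L$. For each block and each $b\in[K]$, client $i$ returns $G_b(\alpha_i)\in\F_q^d$, where
\[
G_b=\sum_{t=1}^T\sum_{a=1}^{\ell}g_{a,b}^{(t)}F_a^{(t)} .
\]

\paragraph{Reconstruction Stage}
The degree of $G_b$ is at most $(\ell+z_q-1)+(K+z_s-1)=n-1$. The federator interpolates $G_b$ and reads off $G_b(\beta_{a+b-1})=w^{(j)}_{a,b}$ for all $a\in[\ell]$. The scheme is therefore correct. It downloads $nKd$ symbols for every $\ell Kd$ symbols of $W_j$, so $D\le n/\ell$.

\paragraph{Choice of the Splitting}
Take $nd$ Vandermonde vectors in $\F_q^d$, any $d$ of which are independent, and give an ordered list of $d$ of them to each client. For a divisor $p\le n$ of $d$, let $\cE_{r,p}$ be the span of the first $d/p$ vectors of client $r$. Then
\begin{equation}\label{eq:flag}
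\cE_{r,p}\supseteq\cE_{r,p'}\ \text{ for }p\le p',\qquad\text{and}\qquad \bigoplus_{r\in B}\cE_{r,p}=\F_q^d\ \text{ for }|B|=p .
\end{equation}
If $h$ divides $d$, the spaces $\cU_r=\bigoplus_t\cE_{r,h}$ satisfy \eqref{eq:split} for every assignment. We call this the \emph{product splitting}. For complete assignments, the intersections $\cU_r\cap\cX_i$ with $i\ne r$ can be made smaller without enlarging the spaces $\cU_r$.

\begin{lemma}[Exterior Splitting]\label{lem:exterior}
Let the assignment be complete, and let $d$ be divisible by $1,\dots,\rho$. There is a splitting with
\[
\dim\cU_r=\frac{Td}{h},\qquad \dim(\cU_r\cap\cX_i)=\frac{Td\,(\rho h-n)}{nh(h-1)}\quad\text{for all }i\ne r .
\]
\end{lemma}
The proof is in Appendix~\ref{app:exterior}.

\paragraph{Properties of the Scheme}
We now state the rates and the privacy guarantees.

\begin{theorem}[Sharing and PIR Rates]\label{thm:rates}
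For every assignment and every $K\in[k]$, there is a correct scheme with
\[
\Rp\ge\frac{k-K+1}{n},\qquad S\le T\min\Big\{\tau(K),\frac{\rho(n-1)}K\Big\}.
\]
For a complete assignment, the same PIR rate is achieved with $S\le T\sigma(K)$.
\end{theorem}
\begin{proof}
Correctness and the PIR rate were shown above. For the product splitting, the two sums in \eqref{eq:cost} are $(n-1)T\rho d/h$ and $nTd/h$, which gives $T\tau(K)$. Inserting \cref{lem:exterior} into \eqref{eq:cost} gives $T\sigma(K)$. Finally, one may skip the first round and run the second with $o_r=y_r$ and with $\cX_r$ in place of $\cU_r$. This \emph{one-round scheme} costs $T\rho(n-1)/K$. It amounts to applying~\cite{JJmds} directly.
\end{proof}

\begin{theorem}[Privacy from Clients and Objective-Hiding]\label{thm:privacy}
The schemes of \cref{thm:rates} satisfy \cref{def:data,def:obj}.
\end{theorem}
\begin{proof}
Let $|Z|\le z_s$ and $i\notin Z$. Apply \eqref{eq:split} to a set $\cH\ni i$ disjoint from $Z$. It shows that the linear map
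\[
\prod_{r\in[n]}(\cU_r\cap\cX_i)\longrightarrow\cX_i\times\prod_{r\in Z}(\cU_r\cap\cX_i),\qquad (m_{i,r})_r\longmapsto\Big(\sum_rm_{i,r},\,(m_{i,r})_{r\in Z}\Big)
\]
is onto. Its fibers have equal size, so the first-round messages from $i$ to $Z$ are uniform for every value of $y_i$.

Any $K+|Z|$ evaluations of a uniform polynomial of degree less than $K+z_s$ are independent and uniform. Hence the second-round messages from $i$ to $Z$ are uniform given everything that happened before. Each client uses fresh randomness for each sharing. The messages entering $Z$ are therefore jointly independent of $(Y,\Omega_Z,\Gamma)$. Since $V_Z$ is a function of these messages and $(Y_Z,\Omega_Z,\Gamma)$, \cref{def:data} holds.

In the same way, any $z_q$ of the values $g^{(t)}_{a,b}(\alpha_i)$ are uniform for every choice of the $\ell$ prescribed values. The query polynomials are independent, so \cref{def:obj} holds.
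\end{proof}

\begin{remark}[Keeping Shares inside the Assigned Sets]\label{rem:local}
In our schemes all clients store shares of all objectives, although each trains only its own. In the scheme of~\cite{EUB}, the shares of objective $t$ stay inside $e_t$. The gain from two rounds persists under that restriction.

Let $K\in[\rho-z_s-z_q]$ and $\ell=\rho-z_s-z_q-K+1$. Run the sharing stage with the product splitting separately inside each $e_t$. Let $g^{(t)}_{a,b}$ have degree less than $\ell+z_q+n-\rho$, and require in addition that it vanish at $\alpha_i$ for all $i\notin e_t$. Those clients then need no share of objective $t$. We still have $\deg G_b\le n-1$, and any $z_q$ query values inside $e_t$ are still uniform. The proofs above give
\[
\Rp\ge\frac{\ell}{n},\qquad S\le \frac{T\rho(\rho-1)}{\rho-z_s}\Big(1+\frac1K\Big).
\]
For $K=\lceil\sqrt\rho\,\rceil$ and $z_s+z_q=o(\rho)$, both rates are asymptotically twice those in \eqref{eq:old}.
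\end{remark}

\section{Extension to Privacy from the Federator}

The polynomial $G_b$ contains more than the $\ell$ desired values, so it has to be masked. Let $\cN_b$ be the space of scalar polynomials of degree less than $n$ that vanish at $\beta_b,\dots,\beta_{b+\ell-1}$. In every block, the clients add an independent uniform mask $\Psi\in\cN_b$ to each of the $d$ coordinates of $G_b$. Client $i$ needs only $\Psi(\alpha_i)$, and the reconstruction is unaffected.

The masks can be read from the common randomness $\Gamma$. Alternatively, the clients generate them $h$ at a time, following~\cite{DN}. In the first round, each client $i$ draws a uniform $\Psi_i'\in\cN_b$ and sends $\Psi_i'(\alpha_r)$ to each client $r\ne i$. The $h$ masks, which are used in $h$ different blocks, are
\[
\Psi_x=\sum_{i=1}^n\alpha_i^{x-1}\Psi_i',\qquad x\in[h].
\]

\begin{theorem}[Symmetric and Joint Privacy]\label{thm:sym}
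With masks read from $\Gamma$, the schemes of \cref{thm:rates} satisfy \cref{def:data,def:obj,def:fed} with the same cost bounds. With generated masks, they satisfy these definitions, use no common randomness and are jointly private. The bound on $S$ then grows by $n(n-1)/(h\ell)$.
\end{theorem}
\begin{proof}
There are $L/\ell$ masks, and generating one costs $n(n-1)/h$ symbols. The mask randomness is independent of everything else, so \cref{thm:privacy} still holds.

Consider generated masks. Fix $j$ and $|Z|\le z_s$, and drop the superscript $[j]$. Condition on $Y$, $Q$, $V_Z$ and all randomness of \cref{sec:scheme}. This fixes every $G_b$. Let $\cN_b^Z\subseteq\cN_b$ consist of the polynomials that also vanish at $\alpha_i$ for all $i\in Z$. The $\Psi_i'$ with $i\notin Z$ are now independent and uniform on cosets of $\cN_b^Z$. The matrix $(\alpha_i^{x-1})_{x\in[h],\,i\notin Z}$ has rank $h$. Hence the masks are also independent and uniform on cosets of $\cN_b^Z$, and so are the masked polynomials.

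The coset of a masked polynomial is determined by its values at $\beta_b,\dots,\beta_{b+\ell-1}$ and at $\alpha_i$, $i\in Z$. The former are symbols of $W_j$, and the latter are functions of $(V_Z,Q)$. Thus $\I(Y;A\mid V_Z,Q,W_j)=0$. Since $W_j$ is a function of $Y$, we also have
\[
\I(Y;V_Z,Q\mid Y_Z,W_j)\le\I(Y;V_Z,Q\mid Y_Z)=0 .
\]
The chain rule gives joint privacy. For masks read from $\Gamma$, the same argument applies with $Z=\emptyset$.
\end{proof}

\section{Converse Bounds and Optimal Rates}

The clients do not know which sum will be requested. They must therefore communicate about all labels, and they must leave every sum essentially recoverable without any $z_q$ of them. The next theorem accounts for both costs together. Its proof is in Appendix~\ref{app:converse}.

\begin{theorem}[Converse]\label{thm:converse}
For every assignment and every $T$, a correct protocol that satisfies \cref{def:data,def:obj} obeys
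\begin{align}
\Rp&\le\frac kn+\frac1T,\label{eq:c1}\\
S&\ge T\sigma(k)-\frac{n(n-1)}{hk}\,D,\label{eq:c2}\\
\frac ST&\ge\sigma(1)-\frac{n(n-1)}{h-1}\left(k\Big(\frac{kD}{n}-1\Big)+(2k+2)\frac DT\right).\label{eq:c3}
\end{align}
If the protocol is also jointly private, then
\begin{equation}\label{eq:c4}
S\ge T\sigma(k)-\frac{n(n-1)}{hk}.
\end{equation}
\end{theorem}

Together with the constructions, this gives our main result.

\begin{theorem}[Optimal Rates]\label{thm:main}
Fix $n,\rho,z_s,z_q$ with $z_s,z_q,k\ge1$ and $z_s<\rho\le n$, and let $T\to\infty$. Consider all sequences of assignments and of correct protocols that satisfy \cref{def:data,def:obj,def:fed}.
\begin{enumerate}
\item The largest value of $\limsup\Rp$ is $k/n$. It is attained for every sequence of assignments.
\item Subject to $D=o(T)$, the largest value of $\limsup T\Rs$ is $1/\sigma(k)$. It is attained with $\Rp\ge1/n$.
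\item Subject to $\Rp\to k/n$, the largest value of $\limsup T\Rs$ is $1/\sigma(1)$.
\item Among jointly private protocols, with no restriction on $D$, the infimum of $S+D$ is $T\sigma(k)+O(1)$.
\end{enumerate}
If $z_q=1$, statements 2 and 4 also hold for every prescribed sequence of assignments.
\end{theorem}
\begin{proof}
The four converse statements follow from \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:c3} and \eqref{eq:c4}, in this order. \Cref{thm:rates,thm:sym} with $K=1$ attain the first.

For the other three, choose $d$ divisible by $h$ and by $1,\dots,\rho$. Assign all but fewer than $\binom n\rho$ objectives completely. Use the exterior splitting on these and the product splitting on the rest. A direct sum of splittings is a splitting, so \eqref{eq:cost} and \cref{thm:sym} give a jointly private scheme with $S\le T\sigma(K)+O(1)$ and $D\le n/(k-K+1)$. Take $K=k$ for statements 2 and 4, and $K=1$ for statement 3.

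If $z_q=1$, then $k=h-1$ and $\sigma(k)=\rho(n-1)/k$. The one-round scheme attains this value for every assignment.
\end{proof}

\begin{remark}
Statement 2 needs a restriction on $D$. Without one, the clients could send all their labels to the federator, masked by pads from $\Gamma$. The federator could then fetch the sum of the pads for objective $j$ by symmetric PIR. This has $S=0$ but $D\ge T\rho$, and it reveals all labels as soon as one client colludes with the federator.
\end{remark}

\section{Comparison to One-Round Sharing Schemes}

\Cref{tab:rates} lists the three schemes analyzed in~\cite{EUB}, the one-round scheme based on~\cite{JJmds}, and our schemes. We have $\rho h-n\ge z_s(h-1)>0$ and
\[
\frac{\rho(n-1)}K-\sigma(K)=\frac{(n-1)(\rho h-n)}{h}\Big(\frac1K-\frac1{h-1}\Big).
\]
So, for complete assignments, two rounds are strictly cheaper than the one-round scheme whenever $K<h-1$. For $\rho=n$, the saving is a factor $h/(K+1)$. At the optimal PIR rate, this factor is $(n-z_s)/2$.

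\begin{table}[ht]
\caption{Sharing cost per objective and PIR rate, with $K\in[k]$.}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Method & $S/T$ & $\Rp$\\
\midrule
Egger, Urbanke and Bitar~\cite{EUB} & $\frac{2\rho(\rho-1)}{\rho-z_s-z_q+1}$ & $\frac{\rho-z_s-z_q+1}{2n}$\\
Shamir sharing with~\cite{JJgraph} & $\rho(\rho-1)$ & $\frac{\rho-z_s-z_q}{n}$\\
Star product~\cite{FGHK}, only $\rho=n$ & $\frac{n(n-1)}{K}$ & $\frac{K}{K+z_s}\cdot\frac{k-K+1}{n}$\\
One round with~\cite{JJmds} & $\frac{\rho(n-1)}{K}$ & $\frac{k-K+1}{n}$\\
Two rounds, any assignment & $\tau(K)$ & $\frac{k-K+1}{n}$\\
Two rounds, complete assignment & $\sigma(K)$ & $\frac{k-K+1}{n}$\\
\bottomrule
\end{tabular}
\end{table}

The next statement collects what holds without any condition on the assignment or on $T$.

\begin{proposition}[Arbitrary Assignments]
For every assignment and every $T$, the following hold.
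\begin{enumerate}
\item For all $K\in[k]$, we have $\tau(K)\le\big(1+\frac{n-\rho}{\rho h}\big)\sigma(K)$.
\item A single scheme achieves both $\Rp\ge\big(1-\frac1{\sqrt\rho}\big)\frac kn$ and $S\le\big(1+\frac{n}{k\sqrt\rho}\big)\frac{n-1}{h}T\rho\le\big(1+\frac{n}{k\sqrt\rho}\big)T\sigma(k)$.
\item Let $\ell_0=(\rho-z_s-z_q+1)/2$ be a positive integer, as the scheme of~\cite{EUB} requires. Then \cref{thm:rates} achieves the PIR rate in \eqref{eq:old} with a strictly larger sharing rate, except for a tie when $\rho=n$ and $k=z_q=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from $\tau(K)-\sigma(K)=\frac{(n-1)(n-\rho)}{h(h-1)}$ and $\sigma(K)\ge\sigma(h-1)=\frac{\rho(n-1)}{h-1}$. For the second, take $K=\lceil k/\sqrt\rho\,\rceil$ and use the same lower bound on $\sigma(k)$.

For the third, take $K=k+1-\ell_0=\ell_0+n-\rho$. The sharing cost in \eqref{eq:old} is $T\rho(\rho-1)/\ell_0$. If $\rho<n$, then $(n-1)/K<(\rho-1)/\ell_0$, because $\ell_0<\rho-1$. If $\rho=n$, the ratio of $T\tau(K)$ to that cost is $(K+1)/h=(k+3)/(2k+2z_q)$. This is less than $1$ unless $k=z_q=1$.
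\end{proof}

By the second claim, the conflict between the two stages disappears as $\rho\to\infty$ with $z_s+z_q=o(n)$. In that limit, one scheme has $S\le(1+o(1))T\rho$ and $\Rp\ge1-o(1)$.

\Cref{tab:numbers} uses the larger parameter set of~\cite{EUB}. Our entries use only the product splitting and include the cost of generating the masks. The one-round scheme is shown at the same PIR rate. Its cost approaches ours only for $K$ near $k$, where its PIR rate is small.

\begin{table}[ht]
\caption{Total cost $S+D$, with $\Rp$ in parentheses, for $n=100$, $T=20$ and $z_s=z_q=5$.}
\label{tab:numbers}
\centering
\begin{tabular}{llll}
\toprule
 & $\rho=20$ & $\rho=50$ & $\rho=100$\\
\midrule
Formula \eqref{eq:old} & 1400.0 (0.055) & 2395.1 (0.205) & 4353.8 (0.455)\\
One round, $K=30$ & 1321.6 (0.61) & 3301.6 (0.61) & 6601.6 (0.61)\\
Two rounds, $K=30$, jointly private & 489.7 (0.61) & 1114.9 (0.61) & 2157.0 (0.61)\\
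Lower bound \eqref{eq:c4} under joint privacy & 421.1 & 1053.0 & 2106.2\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We improved both rates of federated one-shot learning with objective-hiding by aggregating the labels before adding the redundancy that PIR needs. For many objectives and an optimized assignment, a code across objectives and a converse for interactive protocols match exactly. They give the best PIR rate, the best sharing rate at a non-vanishing PIR rate, and the best sharing rate at the best PIR rate.

We have not determined the optimal sharing rate at intermediate PIR rates, nor its exact value for a general prescribed assignment when $z_q\ge2$. It would also be useful to attain $\sigma$ with far fewer than $\binom n\rho$ objectives.

\appendices

\section{Proof of Lemma~\ref{lem:exterior}}\label{app:exterior}

By taking direct sums, we may assume that each $\rho$-subset occurs exactly once. Let $E=\F_q^n$ have the standard basis $u_1,\dots,u_n$, and write $\Lambda^p$ for the $p$-th exterior power. For $B\subseteq[n]$, let $u_B$ be the wedge product of the $u_i$, $i\in B$, in increasing order. Identify the objective assigned to $e$ with $u_e$. Then
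\[
\cV=\Lambda^\rho E\otimes\F_q^d,\qquad \cX_i=(u_i\wedge\Lambda^{\rho-1}E)\otimes\F_q^d .
\]
Let $\cG\subseteq E$ be a Reed--Solomon code of dimension $z_s$, with basis $\kappa_1,\dots,\kappa_{z_s}$. Define
\begin{equation}\label{eq:U}
\cU_r=\sum_{p=1}^{\rho}\big(u_r\wedge\Lambda^{p-1}E\wedge\Lambda^{\rho-p}\cG\big)\otimes\cE_{r,p},
\end{equation}
where a wedge of subspaces is the span of the wedges of their elements. This definition does not refer to any set $\cH$. We verify \eqref{eq:split} for each $\cH$ in a basis adapted to it.

Fix $\cH$ with $|\cH|=h$. No nonzero codeword of $\cG$ vanishes on all $z_s$ positions outside $\cH$. Hence the $u_i$, $i\in\cH$, together with $\kappa_1,\dots,\kappa_{z_s}$ form a basis of $E$. The monomials
\[
v_{B,I}=u_B\wedge\kappa_I,\qquad B\subseteq\cH,\quad I\subseteq[z_s],\quad |B|+|I|=\rho,
\]
then form a basis of $\Lambda^\rho E$. Since $\rho>z_s$, the set $B$ is never empty. For $i\in\cH$, we have
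\[
\cX_i=\bigoplus_{(B,I):\,i\in B}v_{B,I}\otimes\F_q^d .
\]
For $r\in\cH$, the space $u_r\wedge\Lambda^{p-1}E\wedge\Lambda^{\rho-p}\cG$ is spanned by the monomials that contain $u_r$ and at least $\rho-p$ of the vectors $\kappa_x$. These are the $v_{B,I}$ with $r\in B$ and $|B|\le p$. In \eqref{eq:U}, a monomial with $r\in B$ is therefore paired with $\sum_{p\ge|B|}\cE_{r,p}$. By the nesting in \eqref{eq:flag}, this sum equals $\cE_{r,|B|}$. So, for $i,r\in\cH$,
\begin{equation}\label{eq:Ubasis}
\cU_r=\bigoplus_{(B,I):\,r\in B}v_{B,I}\otimes\cE_{r,|B|},\qquad
\cU_r\cap\cX_i=\bigoplus_{(B,I):\,i,r\in B}v_{B,I}\otimes\cE_{r,|B|}.
\end{equation}
Apply the second part of \eqref{eq:flag} to each monomial. This gives
\[
\cV=\bigoplus_{r\in\cH}\cU_r,\qquad \cX_i=\bigoplus_{r\in\cH}(\cU_r\cap\cX_i),
\]
and proves \eqref{eq:split}.

By \eqref{eq:Ubasis}, all $\cU_r$ with $r\in\cH$ have the same dimension, which must be $Td/h$. Also $\cU_i\subseteq\cX_i$, and the $h-1$ spaces $\cU_r\cap\cX_i$ with $r\in\cH\setminus\{i\}$ have the same dimension. Since $\dim\cX_i=Td\rho/n$, that dimension is $(Td\rho/n-Td/h)/(h-1)$. Every pair of clients lies in some $\cH$, because $h\ge2$. \qed

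\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The labels are independent and uniform. We measure entropies in units of $L$ symbols, so that $\Hh(W_t)=1$. For a message $m$ of the sharing stage, let $c(m)$ be its entropy given the earlier messages to the same receiver. By the chain rule, $S=\sum_mc(m)$.

Fix $Z\subseteq[n]$ with $|Z|=z_s$, and let $\cH=[n]\setminus Z$. Call a message \emph{internal} if both its ends lie in $\cH$. Let $M$ be the tuple of internal messages, and let $c(\cH)$ be the sum of their costs. Put
\[
\nu=\sum_{t=1}^T|e_t\cap\cH|,\qquad P=\big(V_Z,Q^{[1]},A^{[1]}\big),\qquad \mu=\I(Y_\cH;P).
\]
We treat $P$ as public information. It contains $\Gamma$, because $z_s\ge1$.

By \cref{def:data} and the independence of the labels, $Y_\cH$ is independent of $(V_Z,Q^{[1]})$. Every $e_t$ meets $\cH$, since $\rho>z_s$. So $W$ is uniform given $(V_Z,Q^{[1]})$. Moreover, $W$ is a function of $(Y_\cH,V_Z)$, and $\mu=\I(Y_\cH;A^{[1]}\mid V_Z,Q^{[1]})$. Therefore
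\begin{equation}\label{eq:leak}
\Hh(Y_\cH\mid P)=\nu-\mu,\qquad \Hh(W\mid P)\ge T-\mu,\qquad \mu\le D .
\end{equation}
Under joint privacy, we have in addition
\begin{equation}\label{eq:leak2}
\mu=\I(Y_\cH;P\mid Y_Z)\le\Hh(W_1)+\I(Y_\cH;P\mid Y_Z,W_1)=1 .
\end{equation}

\subsection{What the Transcript Determines}

\begin{lemma}\label{lem:recover}
If $C\subseteq\cH$ and $|C|\le z_q$, then $W$ is a function of $(V_{\cH\setminus C},P)$.
\end{lemma}
\begin{proof}
Fix $j$. By \cref{def:obj}, the observed value of $Q_C^{[1]}$ extends to a query tuple in the support of $Q^{[j]}$. The answers of $C$ to this tuple are $A_C^{[1]}$. The answers of all other clients can be computed from $V_{\cH\setminus C}$ and $V_Z$. Queries are independent of views, so this tuple and the actual views occur together with positive probability when $j$ is requested. By correctness, the tuple and its answers determine $W_j$.
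\end{proof}

\begin{lemma}\label{lem:rect}
Given $(M,P)$, the views $V_i$, $i\in\cH$, are independent. Both $Y_\cH$ and $W$ are functions of $(M,P)$.
\end{lemma}
\begin{proof}
Let $P_0=(Y_Z,\Omega_Z,\Gamma,Q^{[1]})$. Given $P_0$, the pairs $(Y_i,\Omega_i)$, $i\in\cH$, are independent. Knowing $(M,P)$ is the same as knowing $P_0$ and the transcript of all messages and answers. A given transcript occurs exactly when each client, on receiving what the transcript prescribes, sends what it prescribes. For fixed $P_0$, this is a separate condition on each pair $(Y_i,\Omega_i)$. So the pairs remain independent given $(M,P)$, and so do the views.

Let $i\in\cH$. By \cref{lem:recover} with $C=\{i\}$, the pair $(V_{\cH\setminus\{i\}},P)$ determines $W$. It contains the labels of all other clients, so it determines $Y_i$. But $Y_i$ is also part of $V_i$. Conditional independence now forces $\Hh(Y_i\mid M,P)=0$. Finally, $W$ is a function of $(Y_\cH,P)$.
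\end{proof}

\subsection{Communication among the Honest Clients}

For $K\in[h-1]$, let $\delta_K$ be the average of $\Hh(W\mid V_B,P)$ over the $K$-subsets $B\subseteq\cH$.

\begin{lemma}\label{lem:key}
Let $K\in[h-1]$ and $\theta=K/(h-1)$. Then
\[
\theta\,c(\cH)\ge(1-\theta)T+\theta\nu-\mu-\frac{h}{h-K}\,\delta_K .
\]
\end{lemma}
\begin{proof}
Let $C$ range over the subsets of $\cH$ of size $h-K$, and write $B=\cH\setminus C$. Give each $C$ the weight $\lambda=1/\binom{h-1}{K}$. The total weight is $h/(h-K)$. For distinct $i,r\in\cH$, the sets containing $i$ have weight $1$. Among them, those containing $r$ have weight $1-\theta$, and those missing $r$ have weight $\theta$. For a random variable $X$, define, as in~\cite{CN},
\[
\Phi(X)=\Hh(V_\cH\mid X)-\lambda\sum_C\Hh(V_C\mid V_B,X).
\]

\emph{Upper bound.} We claim that $\Phi(P)\le\theta\,c(\cH)$. Follow the protocol for $j=1$ one transmission at a time. Evaluate $\Phi$ on the current views, with $X$ consisting of $P_0$ and all non-internal messages and answers sent so far. At the start, the views are independent given $P_0$, so $\Phi=0$. At the end, $X$ is equivalent to $P$. There are three kinds of step.
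\begin{itemize}
\item A message or answer sent from $Z$ is a function of $X$. It leaves $\Phi$ unchanged.
\item Let $m$ be a message from $i\in\cH$ to $Z$, or the answer of $i\in\cH$. It is a function of $(V_i,X)$. Adding it to $X$ lowers $\Hh(V_\cH\mid X)$ by $\Hh(m\mid X)$. It lowers $\Hh(V_C\mid V_B,X)$ by $\Hh(m\mid V_B,X)$, which is zero if $i\in B$ and at most $\Hh(m\mid X)$ if $i\in C$. The sets containing $i$ have weight $1$, so $\Phi$ does not increase.
\item Let $m$ be an internal message from $i$ to $r$. It leaves $\Hh(V_\cH\mid X)$ unchanged. The term $\Hh(V_C\mid V_B,X)=\Hh(V_\cH\mid X)-\Hh(V_B\mid X)$ changes only if $i\in C$ and $r\in B$. It then drops by $\Hh(m\mid V_B,X)\le c(m)$. So $\Phi$ increases by at most $\theta\,c(m)$.
\end{itemize}
Summing over the steps proves the claim.

\emph{Lower bound.} Now consider the final views. Since $W$ is a function of $(V_\cH,P)$, the chain rule gives
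\begin{equation}\label{eq:phi}
\Phi(P)=\Hh(W\mid P)-\frac{h}{h-K}\,\delta_K+\Phi(W,P).
\end{equation}
For an internal message $m$, let $\eta(m)$ be its entropy given $(W,P)$ and all earlier internal messages. Let $\xi_i=\Hh(V_i\mid M,P)$. The tuple $M$ is a function of $V_\cH$, so \cref{lem:rect} gives
\[
\Hh(V_\cH\mid W,P)=\sum_m\eta(m)+\sum_{i\in\cH}\xi_i .
\]
Every internal message with an end in $B$ is a function of $V_B$. Hence
\[
\Hh(V_C\mid V_B,W,P)\le\Hh(M\mid V_B,W,P)+\sum_{i\in C}\xi_i\le\sum_{m\text{ with both ends in }C}\eta(m)+\sum_{i\in C}\xi_i .
\]
In the weighted sum over $C$, each $\xi_i$ has weight $1$ and each $\eta(m)$ has weight $1-\theta$. Using \cref{lem:rect} again, we obtain
\[
\Phi(W,P)\ge\theta\,\Hh(M\mid W,P)\ge\theta\,\Hh(Y_\cH\mid W,P)=\theta\big(\Hh(Y_\cH\mid P)-\Hh(W\mid P)\big).
\]
Insert this into \eqref{eq:phi} and apply \eqref{eq:leak}. Since $0<\theta\le1$,
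\[
\Phi(P)\ge(1-\theta)(T-\mu)+\theta(\nu-\mu)-\frac h{h-K}\,\delta_K .
\]
Together with the upper bound, this proves the lemma.
\end{proof}

Now choose $Z$ uniformly, and denote averages over $Z$ by a bar. A given message is internal with probability $h(h-1)/(n(n-1))$, and $\bar\nu=T\rho h/n$. Averaging \cref{lem:key} and multiplying by $n(n-1)/(hK)$ yields
\begin{equation}\label{eq:master}
S\ge T\sigma(K)-\frac{n(n-1)}{hK}\Big(\bar\mu+\frac h{h-K}\,\bar\delta_K\Big).
\end{equation}
By \cref{lem:recover}, $\delta_k=0$. With $K=k$, the bounds on $\mu$ in \eqref{eq:leak} and \eqref{eq:leak2} give \eqref{eq:c2} and \eqref{eq:c4}.

\subsection{The PIR Rate and the Storage It Forces}

The bound \eqref{eq:c1} follows the usual PIR converse, cf.~\cite{JSJ}. We keep track of its slack in order to bound $\delta_1$.

Put $\varepsilon=D/T$. Let $J$ be uniform on $[T]$ and independent of the views. Write $Q=Q^{[J]}$, $A=A^{[J]}$ and $\omega=W_J$. A star on an information quantity means additional conditioning on $(J,Q,V_Z,W_1,\dots,W_{J-1})$. Then $\Hh_*(\omega)=1$. Since $A_Z$ is a function of $(V_Z,Q)$, we also have $\Hh_*(\omega\mid A_\cH)=0$.

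Let $|C|\le z_q$, and let $X$ be a constant or the view of a client. Given $J=j$ and $Q_C$, the other queries are independent of the views, so they can be dropped from the conditioning in $\I_*(\omega;A_C\mid X)$. By \cref{def:obj}, the joint distribution of $(Q_C^{[j]},A_C^{[j]},V_{[n]})$ does not depend on $j$. The chain rule then gives
\begin{equation}\label{eq:eps}
\I_*(\omega;A_C\mid X)=\frac1T\sum_{j=1}^T\I\big(W_j;A_C^{[1]}\mid Q_C^{[1]},X,V_Z,W_1,\dots,W_{j-1}\big)\le\frac{\Hh(A_C^{[1]})}{T}\le\varepsilon .
\end{equation}

Take $C\subseteq\cH$ with $|C|=z_q$, and let $B=\cH\setminus C$, so that $|B|=k$. By \eqref{eq:eps},
\[
\sum_{i\in B}\Hh\big(A_i^{[1]}\big)\ge\Hh_*(A_B\mid A_C)=\I_*(\omega;A_B\mid A_C)+\Hh_*(A_B\mid A_C,\omega)\ge1-\varepsilon+\Hh_*(A_B\mid A_C,\omega).
\]
Define $\gamma_B=\sum_{i\in B}\Hh(A_i^{[1]})-1+\varepsilon$. We have shown that
\begin{equation}\label{eq:gamma}
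0\le\Hh_*(A_B\mid A_C,\omega)\le\gamma_B .
\end{equation}
For uniform $Z$ and $C$, the set $B$ is a uniform $k$-subset of $[n]$. So the mean of $\gamma_B$ is $kD/n-1+D/T$. This mean is nonnegative, which is \eqref{eq:c1}.

Next, pick $r\in C$ and let $C'=C\setminus\{r\}$. The answer $A_r$ is a function of $(V_r,Q)$. For $i\in B$, the set $C'\cup\{i\}$ has size $z_q$. Thus \eqref{eq:eps} and \eqref{eq:gamma} give
\[
\Hh_*(A_i\mid A_{C'},V_r)\le\I_*(\omega;A_{C'\cup\{i\}}\mid V_r)+\Hh_*(A_i\mid A_C,\omega)\le\varepsilon+\gamma_B .
\]
Since $\Hh_*(\omega\mid A_{C'},A_B,V_r)=0$, it follows that
\[
\Hh_*(\omega\mid V_r)\le\I_*(\omega;A_{C'}\mid V_r)+\sum_{i\in B}\Hh_*(A_i\mid A_{C'},V_r)\le\varepsilon+k(\varepsilon+\gamma_B).
\]
By the chain rule, $\Hh(W\mid V_r,P)\le\Hh(W\mid V_r,V_Z)=T\,\Hh_*(\omega\mid V_r)$. Average over $Z$, $C$ and $r\in C$. The client $r$ is then uniform in $\cH$, so
\[
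\frac{\bar\delta_1}{T}\le(2k+1)\varepsilon+k\Big(\frac{kD}n-1\Big).
\]
Insert this into \eqref{eq:master} with $K=1$, and use $\bar\mu/T\le\varepsilon\le h\varepsilon/(h-1)$. The result is \eqref{eq:c3}. \qed

\end{document}
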